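# The Worst-Case Value of Iteration in Document Classification using Reference Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled documents can be classified by drawing weak labels from reference documents and then retraining Multinomial Naive Bayes on its own predictions. This method, DCRI, was introduced with a theorem stating that one iteration does no harm in a symmetric two-class model. This paper determines how much improvement can be guaranteed for long documents. The corpus follows either a two-class model with bounded likelihood ratios or a symmetric model with any fixed number of classes, and it has at least polynomial size. If the initial class-wise error rates sum to a constant below one, then, as the class separation grows, iteration removes the errors of one class and increases none of the others. For DCRI's unsmoothed update this is best possible: in the symmetric model, every such list of error rates arises from strictly positive references for which only the class with the fewest errors is ever repaired. Add-one smoothing leads to a sharp threshold in the corpus size. In a two-class example, all errors are eventually removed below an explicit size, exponential in the document length, and asymptotically none are removed above it. Finally, references that beat chance by a margin of order $L^{-1/2}$, where $L$ is the document length, can be driven to accuracy tending to zero.

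## 1 Introduction

Weak labels for text are cheap to obtain from keywords, manuals or encyclopedia articles. A common next step is to train a classifier on them, relabel the corpus, and repeat. The paper *Document Classification using Reference Information*, cited below as [DCRI], develops this approach with Multinomial Naive Bayes (MNB) and reports large gains from iteration. Its Theorem 6.1 states that one iteration does not reduce accuracy. That theorem assumes an infinite corpus, two classes, and reference information whose defects are mirror images across the classes.

One would expect a much stronger theorem. For a Gaussian mixture, similar iterations turn modestly accurate labels into nearly optimal ones (Lu & Zhou, 2016; Frei et al., 2022). Long documents make the classes well separated, and MNB is correctly specified. It is therefore natural to expect the error to vanish whenever the initial labels are reasonably good.

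This paper shows that the expectation is wrong for general reference documents, and finds the statement that replaces it. Consider five symmetric classes, each with an initial error rate of 15%. For long documents, iteration is guaranteed to reduce the overall error to 12%. For some references it stays at 12% forever, even with an infinite corpus and a Bayes error tending to zero.

### 1.1 Motivating Example: Words that Veto a Label

Suppose that the initial labels almost never assign `sports` to a document containing `contract`. The fitted probability of `contract` under `sports` is then tiny, and this one word can outweigh the rest of a document. We say that the word *vetoes* the label. Sports articles about contracts are mislabeled again, which keeps the fitted probability tiny.

Vetoes cannot affect every label at once. If each label had reasonably common veto words, a fixed share of documents would contain a veto word for every label. Those documents received some label, which is a contradiction. The results below show that these two observations determine the worst case.

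### 1.2 Contributions

The results concern the two corpus models of Section 3, without expert labels.

**Theorem: Iteration Repairs One Class (Section 4).** Let $\alpha_k$ be the initial error rate of class $k$ and $\gamma_k$ its prior probability. If $\sum_k\alpha_k$ is bounded away from one, the error at every later iteration is at most
$$\sum_k\gamma_k\alpha_k-\min_k\gamma_k\alpha_k+o(1)$$
as the class separation grows (Theorem 4.1). No structure is assumed for the initial labeling rule, and a polynomial corpus size suffices.

**Matching Lower Bound (Section 5.1).** In the symmetric model, unsmoothed DCRI attains this bound for every fixed number of classes and every list of error rates with sum below one (Theorem 5.1). The special references used in the generative model of [DCRI] avoid the obstruction unless the vocabulary is exponentially large (Proposition 5.2).

**A Sharp Threshold in the Corpus Size (Section 5.2).** With add-one smoothing and $e^{\nu L}$ documents of mean length $L$, a two-class instance of this construction is repaired if $\nu<\nu_c$ and stays unrepaired if $\nu>\nu_c$ (Theorem 5.3). The constant $\nu_c$ is explicit. More unlabeled data can thus hurt under a correct model.

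**Reversal of Weak Labels (Section 5.3).** With two balanced classes and an infinite corpus, initial accuracy $\frac12+\Theta(L^{-1/2})$ can fall to $o(1)$ in one iteration (Theorem 5.4). The inequality of [DCRI, Theorem 6.1] therefore fails for general references.

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 state the results with proof sketches. Complete proofs are in the appendices.

## 2 Related Work

**Self-Training.** Iterated Naive Bayes for text goes back at least to Nigam et al. (2000). Frei et al. (2022) show that gradient-based self-training approaches the Bayes classifier on rotationally symmetric mixtures, starting from a sufficiently small constant error. Das et al. (2024) prove gains from retraining under random label noise. Dong et al. (2023) find empirically that errors caused by seed words are harder to detect than random errors, because the classifier learns the seed rule. Vetoes are an extreme form of that effect. Cozman et al. (2003) explain how unlabeled data can hurt under an incorrect model. In Theorem 5.3 the model is correct.

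**Hard Clustering.** The MNB iteration is Lloyd's algorithm for the KL divergence (Banerjee et al., 2005). For the Euclidean algorithm on two symmetric Gaussians, Lu & Zhou (2016) obtain the optimal error exponent from an initial advantage of roughly the inverse signal-to-noise ratio. The remainder in Theorem 4.1 has the same scale, and our second-moment control of the selection bias follows the idea of their analysis.

The closest guarantee for count data is Theorem 6 of Dreveton et al. (2024), which gives the optimal error exponent for Bregman hard clustering. For Poisson mixtures it assumes intensities bounded below, a Chernoff information much larger than the dimension, and a sufficiently accurate initialization. These conditions exclude vocabularies much larger than the document length. Theorem 4.1 covers that regime, and Theorem 5.1 shows that no positive constant initial error ensures consistency there.

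**Frozen Iterations.** Dhillon & Guan (2003) observe that zero counts trap KL clustering in poor local minima, and they propose a prior as a remedy. The idea that zeros freeze labels, and that smoothing helps, is theirs. This paper adds the exact worst-case cost of the effect, its persistence when all fitted probabilities are positive, and the threshold at which smoothing fails. Lederman et al. (2026) prove that Euclidean $k$-means freezes in high dimension because each point influences its own centroid. That is a finite-sample effect, whereas Theorem 5.1 also holds for an infinite corpus.

## 3 The Model and the Algorithm

**Corpus Documents.** A document has class $Y\in[K]$ with $P(Y=k)=\gamma_k$. Given $Y=k$, its word counts $X_v$, $v\in[V]$, are independent $\mathrm{Pois}(L\theta_{kv})$ variables, where $\theta_k$ is a distribution on $[V]$ and $L\ge3$. This is the multinomial model with Poisson length used in [DCRI]. Write $P_k$ and $E_k$ for conditioning on $Y=k$.

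| Symbol | Meaning |
|---|---|
| $p_v=\sum_k\gamma_k\theta_{kv}>0$ | Frequency of word $v$ |
| $\mu_v=Lp_v$ | Mean count of word $v$ |
| $h_{kv}=\theta_{kv}/p_v$ | Relative frequency in class $k$ |
| $X(B)$, $\mu(B)$ | Sums of $X_v$ and $\mu_v$ over $v\in B$ |
| $\lvert X\rvert$ | Document length |
| $X+e_v$ | The document with one more copy of $v$ |
| $\langle a,b\rangle=\sum_v\mu_va_vb_v$ | Inner product, with norm $\lVert\cdot\rVert$ |
| $s=\max_{j,k}\lVert h_j-h_k\rVert^2$ | Class separation |

Fix $\rho>0$ and assume $\gamma_k\ge\rho$ and $h_{kv}\ge\rho$ for all $k,v$. Then $h_{kv}\le1/\rho$ and $s\le L/\rho^2$. Positive constants $c,C$ depend only on $K$ and $\rho$, and may change between occurrences. The corpus follows one of two models.

- **Two-class model.** $K=2$, with no further assumption.
- **Symmetric model.** $\gamma_k=1/K$, the vocabulary is split into equal blocks $\mathcal D_1,\dots,\mathcal D_K$, and $\theta_{kv}=(1-\delta+K\delta\,\mathbf 1\{v\in\mathcal D_k\})/V$ with $0<\delta<1$. Here $s=2K\delta^2L$. This is the symmetric case of the corpus in the Noisy Vocabulary Model of [DCRI].

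**Labelers.** A labeler is a map $f$ from count vectors to $[K]$. Define
$$\alpha_k(f)=P_k(f(X)\ne k),\qquad \mathrm{err}(f)=\sum_k\gamma_k\alpha_k(f),\qquad \varepsilon(f)=1-\sum_k\alpha_k(f).$$
Call $f$ *admissible* if $\varepsilon(f)>0$ and $\varepsilon(f)+\min_k\alpha_k(f)\ge\rho$. This holds whenever $\varepsilon(f)\ge\rho$. For two balanced classes, it says that $f$ beats chance and neither error rate exceeds $1-\rho$.

The *share* of the occurrences of word $v$ that receive label $k$ is
$$q_{kv}(f)=\frac{E[X_v\mathbf 1\{f(X)=k\}]}{\mu_v}=\sum_j\gamma_jh_{jv}\,P_j\big(f(X+e_v)=k\big).\tag{1}$$
The second equality is the Poisson identity $E_j[X_vF(X)]=\mu_vh_{jv}E_jF(X+e_v)$. The weights $\gamma_jh_{jv}$ sum to one.

**The Algorithm.** The *MNB rule* for distributions $r_1,\dots,r_K$ maximizes $\sum_vX_v\log r_{kv}$ over $k$, with $0\log0=0$. DCRI starts from the MNB rule $f_0$ for the reference distributions. Given independent documents $X_1,\dots,X_N$, it takes $f_t$ to be the MNB rule for
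$$\theta^{(t)}_{kv}=\frac{p_vq^{(t)}_{kv}}{Z^{(t)}_k},\qquad Z^{(t)}_k=\sum_vp_vq^{(t)}_{kv},\tag{2}$$
where
$$q^{(t)}_{kv}=\frac{a_v+\sum_nX_{nv}\mathbf 1\{f_{t-1}(X_n)=k\}}{N\mu_v}.\tag{3}$$
The unknown $p_v$ cancels, so (2) is just the normalized word count. Ties go to the smallest index. A label with no words is given a fixed default distribution.

Algorithm 1 of [DCRI] is *unsmoothed*, meaning $a_v=0$. We also consider *add-one* smoothing, $a_v=1$, and *proportional* smoothing, $a_v=\frac\zeta4\sum_nX_{nv}$, where $\zeta=L^{-K/2}$. The case $N=\infty$ means $q^{(t)}=q(f_{t-1})$.

**Runs.** One definition covers all these variants. A *run* is a sequence of labelers $f_0,f_1,\dots$ in which each $f_t$, $t\ge1$, is an MNB rule for (2), with any tie-breaking, for some array $q^{(t)}\ge0$ satisfying
$$\max_{k,v}\big|q^{(t)}_{kv}-q_{kv}(f_{t-1})\big|\le\zeta.$$
Every tail of a run is a run. Put $\mu_*=\min(1,\min_v\mu_v)$. Call $N\ge3$ *adequate* if $N=\infty$ or $N/\log N\ge C_0L^{K+1}V^3/\mu_*$, for a sufficiently large $C_0=C_0(K,\rho)$.

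**Lemma 3.1** (Finite Corpora). *Fix $f_0$ and an adequate $N$. With probability at least $1-L^{-1/2}$, each of the three variants produces a run, and the fraction of corpus documents mislabeled by $f_t$ is within $\zeta$ of $\mathrm{err}(f_t)$ for all $t$.*

## 4 Theoretical Property: Iteration Repairs One Class

**Theorem 4.1** (The Guaranteed Value of Iteration). *In either corpus model, consider a run with admissible $f_0$, and let $\varepsilon=\varepsilon(f_0)$. There is a class $k_0$ such that, for all $t\ge1$ and all $k$,*
$$\alpha_{k_0}(f_t)\le\frac{C}{\varepsilon\sqrt s},\qquad \alpha_k(f_t)\le\alpha_k(f_0)+\frac{C}{\varepsilon\sqrt s}.$$
*In particular,*
$$\sup_{t\ge1}\mathrm{err}(f_t)\le\mathrm{err}(f_0)-\min_k\gamma_k\alpha_k(f_0)+\frac{C}{\varepsilon\sqrt s}.\tag{4}$$

The remainder does not depend on the vocabulary size and does not accumulate over iterations. Unlike [DCRI, Theorem 6.1], the result is informative only when $s$ is large.

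The proof, given in Appendix B, has three steps.

1. Lemma B.1: If labels depended on a document only through its class, the refitted model would favor the true class by a mean score of order at least $\varepsilon s$.
2. Lemma B.2: Arbitrary dependence on the words costs only $O(\sqrt s)$ in score, unless the document contains a veto word for its class.
3. Lemma B.3: Veto words affect mostly documents that were already mislabeled, one label has almost no veto words, and no new ones ever appear.

The same proof shows that vetoes are the only obstruction.

**Corollary 4.2** (No Vetoes). *In Theorem 4.1, suppose that $T\ge\sqrt s$ and $q^{(1)}_{kv}\ge e^{-T}$ for all $k,v$. Then $\sup_{t\ge1}\mathrm{err}(f_t)\le CT/(\varepsilon s)$. For finite $N$, on the event of Lemma 3.1, this bound holds with $T=\sqrt s+\log(NL)$ under add-one smoothing, and with $T=\sqrt s+\log(8/\zeta)$ under proportional smoothing.*

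## 5 Lower Bounds: The Limits of Iteration

**Setup.** This section uses the symmetric model with $K$ and $\delta$ fixed and $L\to\infty$. The Bayes error tends to zero, since the most frequent block identifies the class. Constants may depend on all fixed parameters, and $\rho$ is taken small enough for them.

### 5.1 A Second Class Need Not Be Repaired

**Theorem 5.1** (The Guarantee Is Exact). *Fix $0\le\beta_1\le\dots\le\beta_K$ with $\sum_k\beta_k<1$. Let $L$ be an integer and $V=KL^2$. There are strictly positive reference distributions with $\max_{j,k,v}r_{jv}/r_{kv}\to1$ such that $\alpha_k(f_0)\to\beta_k$ for every $k$, and unsmoothed DCRI satisfies*
$$\sup_{t\ge1}\Big|\mathrm{err}(f_t)-\frac{\beta_2+\dots+\beta_K}{K}\Big|\to0$$
*in probability, for every choice of adequate corpus sizes, including $N=\infty$.*

Thus (4) is attained. If $\beta_1=0$, iteration gains nothing in the limit.

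The construction gives each class a small set of words whose reference weights point against that class and dominate the other weights. The key step, Lemma C.1, is a recursion for the share of such a word:
$$q^{(t+1)}_{kv}\le e^{CL}\big(q^{(t)}_{kv}\big)^2.$$
A share that starts below $e^{-CL}$ therefore never recovers, even if it is positive.

The Noisy Vocabulary Model of [DCRI] allows only special references. The vocabulary is partitioned into $\mathcal R_0,\dots,\mathcal R_K$, with $\mathcal R_k$ nonempty for $k\ge1$, and words in $\mathcal R_0$ are ignored. In the symmetric case, $f_0$ then picks the largest of $X(\mathcal R_1),\dots,X(\mathcal R_K)$. Call these *partition references*.

**Proposition 5.2** (Partition References). *Let $N=\infty$.*

*(a) Every partition reference with admissible $f_0$ satisfies $\sup_{t\ge1}\mathrm{err}(f_t)\le C(\sqrt s+\log V)/(\varepsilon(f_0)s)$.*

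*(b) For $K=2$ there is a constant $C'$ with the following property. If $V\ge e^{C'L}$, some partition reference with $\mathcal R_k\subseteq\mathcal D_k$ for $k=1,2$ has both $\varepsilon(f_0)$ and $\inf_t\mathrm{err}(f_t)$ bounded away from zero.*

When $\log V=o(L)$ and $\varepsilon(f_0)$ is bounded below, part (a) gives vanishing error under any pattern of corrupt and missing words. Part (b) shows that a condition on $V$ of this order is needed, even with no corrupt words.

### 5.2 Impact of Corpus Size under Smoothing

Take the references constructed for Theorem 5.1 with $K=2$ and $(\beta_1,\beta_2)=(0,\beta)$, where $0<\beta<1$. The limiting block frequencies among documents with initial labels 2 and 1 are, respectively,
$$\sigma=\Big(\frac{1-\delta}2,\frac{1+\delta}2\Big),\qquad \sigma'_i=\frac{1-\sigma_i+\beta\sigma_i}{1+\beta}.$$
Define
$$\Lambda(\tau)=\sum_{i=1}^2\sigma_i\Big(\frac{\sigma_i}{\sigma'_i}\Big)^{\tau}-1,\qquad \nu_c=\inf_{\tau>1}\frac{\Lambda(\tau)}{\tau-1}.$$

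**Theorem 5.3** (More Documents Can Hurt). *Run DCRI on this instance with add-one smoothing and $N=\lceil e^{\nu L}\rceil$, for fixed $\nu>0$.*

*(a) If $\nu<\nu_c$, there is a constant $t_0$ such that $\sup_{t\ge t_0}\mathrm{err}(f_t)\to0$ in probability.*

*(b) If $\nu>\nu_c$, then $\sup_{t\ge0}|\mathrm{err}(f_t)-\beta/2|\to0$ in probability.*

*Moreover, $\nu_c\ge\mathrm{KL}(\sigma\|\sigma')>0$, and $\nu_c/\mathrm{KL}(\sigma\|\sigma')\to3+2\sqrt2$ as $\delta\to0$.*

Smoothing caps the weight of a veto word at about $\nu L$. A weight $xL$ is overruled in a fraction $e^{-I(x)L}$ of documents, where $I$ is a large-deviation rate, so the next weight is about $\min(I(x),\nu)L$. The threshold is the unstable fixed point of $x\mapsto I(x)$. Appendix D gives the proof. By Corollary 4.2, proportional smoothing has no such threshold.

### 5.3 Impact of Initial Accuracy

**Theorem 5.4** (Iteration Can Reverse the Labels). *Let $K=2$ and $N=\infty$. There are a constant $c_0>0$ and a sequence of instances with $L\to\infty$, $V=\Theta(L)$ and strictly positive references, such that $f_0$ is admissible and*
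$$\mathrm{err}(f_0)=\frac12-\frac{c_0}{2\sqrt L},\qquad \inf_{t\ge1}\mathrm{err}(f_t)\to1.$$

Here $\varepsilon\sqrt s$ is a positive constant, so (4) needs a remainder of constant order at this scale. The initial labels correlate positively with the class, but negatively with the random fluctuations of the block counts. The second correlation is larger and reverses the fitted weights. Appendix E gives the proof.

## 6 Conclusion

In the models studied, for long documents and class-wise errors summing to a constant below one, the worst-case value of unsmoothed iteration is the repair of exactly one class. The obstruction is a set of words whose estimated probability under a label is extremely small. Add-one smoothing can stop removing it when the corpus is exponentially large, while smoothing in proportion to the corpus counts removes it at every adequate size. The lower bounds are worst-case constructions and do not measure how often vetoes occur in real corpora.

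## A Appendix to Section 3

*Proof of Lemma 3.1.* Let $E_N$ denote the corpus average. Let $\mathcal H$ consist of $f_0$ and all MNB rules with ties going to the smallest index. The labels given by an MNB rule are determined by the supports of its $K$ distributions and by membership in at most $K^2$ homogeneous halfspaces. These halfspaces have VC dimension $V$. By Sauer's lemma, $\mathcal H$ induces at most $1+2^{KV}(N+1)^{K^2V}$ labelings of $N$ documents.

Massart's lemma bounds the expected maximum of $M$ Rademacher sums by $\sqrt{2\log M}$ times the largest Euclidean norm of their coefficient vectors (Shalev-Shwartz & Ben-David, 2014, Chapter 26). With symmetrization, it gives for each $k$ and each square-integrable $F=F(X,Y)$
$$E\sup_{f\in\mathcal H}\big|(E_N-E)[F\,\mathbf 1\{f=k\}]\big|\le C\sqrt{\frac{E[F^2]\,V\log N}{N}}.$$
Apply this to $F=X_v/\mu_v$ and $F=\mathbf 1\{Y=k\}$. In each case $E[F^2]\le C/\mu_*$. For adequate $N$, the sum of these $K(V+1)$ expectations is at most $\zeta L^{-1/2}/(2K)$. By Markov's inequality, all the suprema are at most $\zeta/(2K)$ with probability at least $1-L^{-1/2}$.

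On this event the claim about errors follows by summing over $k$, and $E_N[X_v]/\mu_v\in[1/2,2]$. The smoothing term $a_v/(N\mu_v)$ lies in $[1/(NL),\zeta/2]$ for add-one smoothing and in $[\zeta/8,\zeta/2]$ for proportional smoothing. So all three variants produce runs. $\square$

## B Appendix to Section 4

For a labeler $f$ with $\varepsilon(f)>0$, put
$$\pi_k=P(f=k),\qquad g_k=\sum_jP(Y=j\mid f=k)\,h_j.$$
Then $\rho\le g_{kv}\le1/\rho$ and $\langle g_k,1\rangle=L$. By convexity, $\|h_j-g_k\|$ and $\|g_j-g_k\|$ are at most $\sqrt s$. Operations on vectors are coordinatewise.

**Lemma B.1** (Margin). *If $\varepsilon=\varepsilon(f)>0$, then $\langle h_j,\log(g_j/g_k)\rangle\ge c\varepsilon s$ for all $j\ne k$.*

*Proof.* **Two-class model.** Take $j=1$ without loss of generality, and let $x_k=P(Y=1\mid f=k)$. Bayes' rule gives
$$x_1-x_2=\frac{\gamma_1\gamma_2\varepsilon}{\pi_1\pi_2}\ge\rho^2\varepsilon.$$
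Since $\gamma_1$ is a weighted average of $x_1$ and $x_2$, we also have $1-x_2\ge\gamma_2\ge\rho$. Put $J(x)=\langle h_1,\log(xh_1+(1-x)h_2)\rangle$. Using $\langle h_1-h_2,1\rangle=0$,
$$J'(x)=(1-x)\sum_v\frac{\mu_v(h_{1v}-h_{2v})^2}{xh_{1v}+(1-x)h_{2v}}\ge\rho(1-x)s.$$
Hence $J(x_1)-J(x_2)\ge\rho s(x_1-x_2)(1-x_2)/2\ge c\varepsilon s$.

**Symmetric model.** For a probability vector $m$ on $[K]$, let
$$\Phi(m)=\Big\langle h_j,\log\sum_im_ih_i\Big\rangle=\frac LK\sum_i\big(1-\delta+K\delta\mathbf 1\{i=j\}\big)\log(1-\delta+K\delta m_i).$$
This function is concave and is maximized by the point mass at $j$. Let $u$ be uniform on $\{j,k\}$.

The law of $Y$ given $f=j$ puts mass at least $1/2$ on $j$, because $1-\alpha_j\ge\sum_{i\ne j}\alpha_i$. It is thus a mixture of the point mass at $j$ and uniform laws on pairs $\{j,i\}$. By symmetry and concavity, $\langle h_j,\log g_j\rangle\ge\Phi(u)$.

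The partial derivatives of $\Phi$ at $u$ are $L\delta(1+\kappa)$ in coordinate $j$, $L\delta(1-\kappa)$ in coordinate $k$, and $L\delta$ elsewhere, where
$$\kappa=\frac{K\delta/2}{1-\delta+K\delta/2}\ge\delta.$$
Hence $\Phi(m)\le\Phi(u)-L\delta\kappa(m_k-m_j)$. If $m$ is the law of $Y$ given $f=k$, then $m_k-m_j\ge(1-\alpha_k-\alpha_j)/(K\pi_k)\ge\varepsilon/K$. The margin is therefore at least $L\delta^2\varepsilon/K=\varepsilon s/(2K^2)$. $\square$

**Lemma B.2** (One Iteration). *Suppose $s\ge C$, $\varepsilon=\varepsilon(f)>0$ and $\max_k\alpha_k(f)\le1-\rho/2$. Let $q\ge0$ be entrywise within $\zeta$ of $q(f)$, with normalizers $Z_k$ and MNB rule $f'$ as in (2). Let $T\ge\sqrt s$, and define the veto sets $B_k=\{v:q_{kv}<e^{-T}\}$. Then for all $j,k$:*

*(i) $c\le Z_k\le2$.*

*(ii) $P_j\big(f'(X+u)\ne j,\ X(B_j)=0\big)\le CT/(\varepsilon s)$, for $u=0$ and for each $u=e_v$ with $v\notin B_j$.*

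*(iii) $P\big(f=k,\ X(B_k)\ge1\big)\le Cs^{-K/2}$.*

*Proof.* The variables $\xi_v=(X_v-\mu_vh_{Yv})/\sqrt{\mu_v}$ are orthonormal, and
$$q_{kv}(f)=\pi_kg_{kv}+E[\xi_v\mathbf 1\{f=k\}]/\sqrt{\mu_v}.$$
Put $\Delta_k=q_k-\pi_kg_k$. Bessel's inequality gives
$$\|\Delta_k\|\le1+\zeta\sqrt L\le2.\tag{5}$$

**Part (i).** We have $Z_k=\pi_k+\bar\Delta_k$, where $\bar\Delta_k=\sum_vp_v\Delta_{kv}$ has absolute value at most $2/\sqrt L$. Also $\pi_k\ge\rho^2/2$, and $L\ge\rho^2s$ is large. This proves (i).

**Part (ii).** Write $q_k/Z_k=g_k(1+z_k)$, so that $z_k=(\Delta_k/g_k-\bar\Delta_k)/Z_k$. Then $\|z_k\|\le C$ by (5), and $\langle g_k,z_k\rangle=L-L=0$.

For $v\notin B_j$ we have $1+z_{jv}\ge\rho e^{-T}/2\ge e^{-2T}$, and therefore
$$\log(1+z_{jv})\ge z_{jv}-8Tz_{jv}^2.$$
Indeed, $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, while for $z<-1/2$ the right side above is less than $-2T$.

Fix $k\ne j$. By (i), adding a word outside $B_j$ lowers the score of $j$ relative to $k$ by at most $CT$. Using also $\log(1+z_k)\le z_k$, we find that on $\{X(B_j)=0\}$ the score of $j$ minus the score of $k$ at $X+u$ is at least
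$$G-8T\sum_vX_vz_{jv}^2-CT,\qquad G=\sum_vX_v\Big(\log\frac{g_{jv}}{g_{kv}}+z_{jv}-z_{kv}\Big).$$
For every $i$, $|\langle h_j,z_i\rangle|=|\langle h_j-g_i,z_i\rangle|\le C\sqrt s$. Lemma B.1 thus gives $E_jG\ge c\varepsilon s-C\sqrt s$. Since $\|\log(g_j/g_k)\|\le\sqrt s/\rho$, we have $\mathrm{Var}_jG\le Cs$. Finally, $E_j\sum_vX_vz_{jv}^2\le C$.

The score difference is therefore at least $c\varepsilon s-R$, where
$$R=|G-E_jG|+8T\sum_vX_vz_{jv}^2+CT,\qquad E_jR\le CT.$$
Markov's inequality and a union bound over $k$ give (ii).

**Part (iii).** On $B_k$ we have $|\Delta_{kv}|\ge\rho^3/2-e^{-T}\ge c$, so (5) gives $\mu(B_k)\le C$. The probability in (iii) is at most
$$\sum_{v\in B_k}\mu_vq_{kv}(f)\le C(e^{-T}+\zeta)\le Cs^{-K/2}.\qquad\square$$

**Lemma B.3** (All Iterations). *Consider a run with admissible $f_0$, and let $\varepsilon=\varepsilon(f_0)$ and $T\ge\sqrt s$. Let $B_k$ be the veto sets of $q^{(1)}$ and $b_k=P_k(X(B_k)\ge1)$. Put $\psi=C_1T/(\varepsilon s)$, with $C_1=C_1(K,\rho)$ sufficiently large. If $\psi\le\rho/(4K)$, then:*

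*(i) $b_k\le\alpha_k(f_0)+\psi$ for all $k$, and $b_{k_0}\le\psi$ for some $k_0$.*

*(ii) $\alpha_k(f_t)\le b_k+\psi$ and $c\le Z^{(t)}_k\le2$ for all $t\ge1$.*

*(iii) $q^{(t)}_{kv}\ge\rho^3/4$ for all $t\ge2$ and $v\notin B_k$.*

*Proof.* Since $\psi\ge C_1/\sqrt s$, the hypothesis makes $s$ large. Admissibility says that any $K-1$ of the numbers $\alpha_k(f_0)$ sum to at most $1-\rho$. So Lemma B.2 applies to $f_0$, and its part (iii) gives $b_k\le\alpha_k(f_0)+\psi$.

Let $A$ be the event that $X(B_k)\ge1$ for every $k$. Each document in $A$ has some initial label, so Lemma B.2(iii) also gives $P_1(A)\le Cs^{-K/2}$. By Harris's inequality, increasing events of independent variables are positively correlated (Boucheron et al., 2013, Chapter 2). Hence
$$\prod_k\big(1-e^{-\rho\mu(B_k)}\big)\le\prod_kP_1\big(X(B_k)\ge1\big)\le P_1(A)\le Cs^{-K/2}.$$
Some $k_0$ therefore has $\mu(B_{k_0})\le C/\sqrt s$, and $b_{k_0}\le\mu(B_{k_0})/\rho\le\psi$. This proves (i).

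We now show by induction on $t\ge1$ that

- $\varepsilon(f_{t-1})\ge\rho\varepsilon/2$ and $\max_k\alpha_k(f_{t-1})\le1-\rho/2$;
- the veto set of $q^{(t)}$ for label $k$ is contained in $B_k$.

Both hold for $t=1$. If they hold for $t$, Lemma B.2 bounds $Z_k^{(t)}$ and gives
$$P_k\big(f_t(X+u)\ne k\big)\le b_k+\psi\qquad\text{for }u=0\text{ and }u=e_v,\ v\notin B_k.$$
This yields (ii). Together with (i), it gives $\sum_k\alpha_k(f_t)\le1-\rho+2K\psi\le1-\rho/2$, which is the first statement for $t+1$. For $v\notin B_k$, equation (1) gives
$$q^{(t+1)}_{kv}\ge\rho^2(1-b_k-\psi)-\zeta\ge\rho^2(\rho-2\psi)-\zeta\ge\rho^3/4>e^{-T}.$$
This proves (iii) and the second statement for $t+1$. $\square$

*Proof of Theorem 4.1 and Corollary 4.2.* If $\psi>\rho/(4K)$, the claims are trivial for large $C$. Otherwise, the theorem is Lemma B.3(i) and (ii) with $T=\sqrt s$. The corollary is the case in which every $B_k$ is empty. Its two choices of $T$ come from the lower bounds on the smoothing terms in Appendix A. $\square$

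## C Appendix to Section 5.1

From here on, "with high probability" means with probability tending to one as $L\to\infty$. We always work on the event of Lemma 3.1.

**Lemma C.1** (Vetoes Persist). *For each $c_0>0$ there is a constant $C_2$ with the following property. Run unsmoothed DCRI with adequate $N$ and $\varepsilon(f_0)\ge\rho$. Suppose that labels $j,k$ and a set of words $S$ satisfy*
$$q_{jv}(f_0)\ge c_0\ \text{ for all }v,\qquad q_{kv}(f_0)\le e^{-C_2L}\ \text{ for }v\in S.$$
*Suppose also that $\mu(S)=O(1)$, and that $N=\infty$ or $|S|=O(L)$. Then, with high probability and uniformly in $t\ge1$,*
$$\alpha_j(f_t)=o(1),\qquad \alpha_k(f_t)\ge P_k\big(X(S)\ge1\big)-o(1).$$

*Proof.* Apply Lemma B.3 with $T=\sqrt s$. The set $B_j$ is empty, so $\alpha_j(f_t)=o(1)$. Moreover, all $q^{(t)}_{jv}$ and all normalizers are bounded below by a positive constant, and all $q^{(t)}_{kv}$ are at most 2.

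If $f_t(x)=k$ and $x_v\ge1$, comparing the likelihoods of labels $j$ and $k$ gives
$$c^{|x|}\le\prod_u\big(q^{(t)}_{ju}/Z^{(t)}_j\big)^{x_u}\le\prod_u\big(q^{(t)}_{ku}/Z^{(t)}_k\big)^{x_u}\le q^{(t)}_{kv}\,C^{|x|}.$$
So $1\le q^{(t)}_{kv}A^{|x|}$ for a constant $A=A(K,\rho,c_0)\ge1$. Squaring and substituting into (3),
$$q^{(t+1)}_{kv}\le\big(q^{(t)}_{kv}\big)^2\,E_N\big[X_vA^{2|X|}\big]/\mu_v.$$
The last factor does not depend on $t$. Its mean is $A^2e^{(A^2-1)L}\le e^{A^2L}$ for large $L$.

Put $H=e^{(A^2+1)L}$ and $C_2=A^2+2$. With high probability, for all $v\in S$ this factor is at most $H$ and $q^{(1)}_{kv}\le1/H$. For finite $N$ this follows from Markov's inequality and a union bound, and for $N=\infty$ it is immediate. By induction, $q^{(t)}_{kv}\le1/H$ for all $t$. Hence
$$P\big(f_t=k,\ X(S)\ge1\big)\le\sum_{v\in S}\mu_vq_{kv}(f_t)\le\mu(S)(1/H+\zeta)\to0.\qquad\square$$

*Proof of Theorem 5.1.* **Step 1. The special words.** We choose $S_k\subset\mathcal D_k$ so that $|S_k|/L$ converges to a finite limit, with $S_k=\emptyset$ when $\beta_k=0$. Under $P_j$, the counts $X(S_k)$ are independent Poisson variables with means $|S_k|(1-\delta+K\delta\mathbf 1\{j=k\})/(KL)$.

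For $k\ge2$, choose the sizes so that $P_k(X(S_k)\ge1)\to\beta_k$. Let
$$\kappa=\lim P_1\big(X(S_k)\ge1\text{ for all }k\ge2\big).$$
Then $\kappa\le\beta_2<1-\beta_1$. So we can choose $S_1$ with $P_1(X(S_1)\ge1)\to\beta_1/(1-\kappa)$.

**Step 2. The references.** Let $M_1=L^2$, and $M_k=L^4$ for $k\ge2$. Set $W_{kv}=1$ on $\mathcal D_k\setminus S_k$, $W_{kv}=-M_k$ on $S_k$, and $W_{kv}=0$ elsewhere. With $\eta=L^{-5}$, take $r_{kv}\propto y_ve^{\eta W_{kv}}$. Here $y_v=1$ on each $S_k$, and on $\mathcal D_k\setminus S_k$ it is the positive number $y^{(k)}$ solving
$$y^{(k)}|\mathcal D_k\setminus S_k|(e^\eta-1)-|S_k|(1-e^{-\eta M_k})=1.$$
Every row then has the same normalizer, $1+\sum_vy_v$. Thus all ratios $r_{jv}/r_{kv}$ tend to one uniformly, and $f_0$ maximizes
$$X(\mathcal D_k\setminus S_k)-M_kX(S_k).$$

**Step 3. The initial labels.** Two facts hold whenever $|x|\le L^2/2$.

- If $k\ge2$ and $x(S_k)\ge1$, then $f_0(x)\ne k$. The score of $k$ is at most $L^2/2-L^4$, while the score of 1 is at least $-L^4/2$.
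- If $x(S_1)\ge1$ and $x(S_k)=0$ for some $k\ge2$, then $f_0(x)\ne1$. The score of 1 is negative and the score of $k$ is not.

Under $P_j$, with probability tending to one, $|X|+1\le L^2/2$ and $X(\mathcal D_j\setminus S_j)$ exceeds every other $X(\mathcal D_k\setminus S_k)$ by at least 2. On this event, $X(S_j)=0$ implies $f_0(X)=j$. By the two facts, a document of class $j\ge2$ is then mislabeled exactly when it meets $S_j$. A document of class 1 is mislabeled exactly when it meets $S_1$ and misses some other $S_k$. Step 1 gives $\alpha_j(f_0)\to\beta_j$ for all $j$.

**Step 4. Iteration.** If $\beta_1>0$, then $\kappa>0$, and the first fact gives $P_1(f_0(X+e_v)=1)\ge\kappa-o(1)$ uniformly in $v$. If $\beta_1=0$, the lead of 2 makes this probability tend to one. In both cases (1) gives $q_{1v}(f_0)\ge c_0>0$ for all $v$.

For $k\ge2$ and $v\in S_k$, the first fact and $Ee^{|X|}\le e^{2L}$ give
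$$q_{kv}(f_0)\le P\big(|X|+1>L^2/2\big)\le e^{2L+1-L^2/2}.\tag{6}$$
Lemma C.1 yields $\alpha_1(f_t)=o(1)$ and $\alpha_k(f_t)\ge\beta_k-o(1)$ for $k\ge2$, uniformly in $t\ge1$. Theorem 4.1 gives the matching upper bounds. $\square$

*Proof of Proposition 5.2.* **Part (a).** Fix $k$, any word $v$, and a word $u\in\mathcal R_k$. If $f_0(x)=k$, then $f_0(x+e_u+e_v)=k$, because the lead of $k$ over each rival does not decrease. Let $m=E_kX_u\ge\rho/V$. The Poisson identity and the Cauchy–Schwarz inequality give
$$P_k\big(f_0(X+e_v)=k\big)\ge m\,E_k\frac{\mathbf 1\{f_0(X+e_u+e_v)=k\}}{X_u+1}\ge m\,E_k\frac{\mathbf 1\{f_0(X)=k\}}{X_u+1}\ge\frac{m\rho^2}{m+1}.$$
Thus $q_{kv}(f_0)\ge c/V$, and Corollary 4.2 applies with $T=\sqrt s+\log(V/c)$.

**Part (b).** Take $\mathcal R_1=\{u\}\subset\mathcal D_1$, and $\mathcal R_2\subset\mathcal D_2$ with $\mu(\mathcal R_2)\to1$. Then $f_0=2$ exactly when $X(\mathcal R_2)>X_u$, so $\varepsilon(f_0)\to e^{-(1-\delta)}-e^{-(1+\delta)}>0$. The event $\{X(\mathcal R_2)\ge2,\ X_u=0\}$ shows that $q_{2v}(f_0)\ge c_0(\delta)>0$ for all $v$. For $v\in\mathcal R_2$,
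$$q_{1v}(f_0)\le\max_jP_j(X_u\ge1)\le2L/V.$$
With $C'=C_2+1$, Lemma C.1 gives $\alpha_1(f_t)\ge1-e^{-(1-\delta)}-o(1)$ for all $t\ge1$. The same bound holds directly for $t=0$. $\square$

## D Appendix to Section 5.2

*Proof of Theorem 5.3.* Write $S=S_2$, and call the other words *ordinary*. A rule with weights $w_v=\log(\theta^{(t)}_{2v}/\theta^{(t)}_{1v})$ assigns label 2 exactly when $\sum_vX_vw_v>0$. Put
$$\omega_i=\log(\sigma_i/\sigma'_i),\qquad d=\sum_i\sigma_i\omega_i=\mathrm{KL}(\sigma\|\sigma'),\qquad d'=-\sum_i(1-\sigma_i)\omega_i.$$
Then $\omega_1<0<\omega_2$ and $d>0$. Also $d'=\beta d+(1+\beta)\mathrm{KL}(\sigma'\|\sigma)>0$. Since $\Lambda$ is convex with $\Lambda(0)=0$ and $\Lambda'(0)=d$, we have $\Lambda(\tau)\ge\tau d$. In particular, $\nu_c\ge d$.

**Step 1. Large deviations.** For $|\eta|<\min(\omega_2,-\omega_1)$, define
$$W_\eta=(\omega_1+\eta)X(\mathcal D_1)+(\omega_2+\eta)X(\mathcal D_2\setminus S),$$
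$$\Lambda_\eta(\tau)=\sum_i\sigma_i\big(e^{\tau(\omega_i+\eta)}-1\big),\qquad I_\eta(x)=\sup_{\tau\ge0}\{\tau x-\Lambda_\eta(\tau)\}.$$
Since $\Lambda_\eta$ grows exponentially, the supremum is attained and $I_\eta(x)$ is jointly continuous. Write $I=I_0$. Then $I(x)=0$ exactly when $x\le d$.

The variable $W_\eta$ is stochastically smaller under $P_1$ than under $P_2$. Also $L^{-1}\log E_2e^{\tau W_\eta}$ converges to $\Lambda_\eta(\tau)$ for all real $\tau$, and is at most $\Lambda_\eta(\tau)$ for $\tau\ge0$. Hence
$$\max_jP_j(W_\eta\ge xL)\le e^{-LI_\eta(x)},\qquad P_2(W_\eta>xL)\ge e^{-LI_\eta(x)-o(L)}.\tag{7}$$
The first is Chernoff's bound. The second follows from the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6): if the scaled log moment generating functions converge to a finite differentiable function, a large deviation principle holds with its Legendre transform as the rate.

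**Step 2. The ordinary weights.** Let $Y^*=2$ if $Y=2$ and $X(S)=0$, and let $Y^*=1$ otherwise. For $x>d$ and small $0<\eta<\min(x-d,d,d')$, let $\mathcal F(\eta,x)$ be the set of rules satisfying two conditions:

- $|w_v-\omega_i|\le\eta$ for every ordinary $v\in\mathcal D_i$;
- $w_v\le-xL$ for every $v\in S$.

The ordinary words contribute between $W_{-\eta}$ and $W_\eta$ to the score of such a rule. By the law of large numbers, $W_{\pm\eta}/L$ tends to $d\pm\eta$ under $P_2$ and to $-d'\pm\eta$ under $P_1$. Hence
$$P\big(f(X+u)\ne Y^*\big)\to0,\tag{8}$$
uniformly over $f\in\mathcal F(\eta,x)$ and over $u=0$ or $u=e_v$ with $v$ ordinary. By Step 3 of the proof of Theorem 5.1, (8) also holds for $f_0$.

For these rules $\mathrm{err}(f)\to\beta/2$, and (1) gives, uniformly over ordinary $v$,
$$q_{2v}(f)=\tfrac12(1-\beta)h_{2v}+o(1),\qquad q_{1v}(f)=\tfrac12(h_{1v}+\beta h_{2v})+o(1).$$
Since $S$ has total frequency $O(1/L)$, the normalizers tend to $(1-\beta)/2$ and $(1+\beta)/2$. So the ordinary weights of the next rule converge uniformly to $\omega_i$ on $\mathcal D_i$.

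**Step 3. The special weights.** In Lemma B.3 with $T=\sqrt s$, we have $B_1=\emptyset$ and $B_2\subseteq S$. So all normalizers, and all entries of $q^{(t)}$ other than $q^{(t)}_{2v}$ with $v\in S$, lie between positive constants. Uniformly in $t$ and $v\in S$,
$$w^{(t)}_v=\log q^{(t)}_{2v}+O(1),\qquad q^{(t)}_{2v}=\frac{1+n^{(t)}_v}{N\mu_v},\qquad n^{(t)}_v=\sum_nX_{nv}\mathbf 1\{f_{t-1}(X_n)=2\}.\tag{9}$$
Here $N\mu_v=e^{\nu L+o(L)}$. By (6), with high probability $n_v^{(1)}=0$ for all $v\in S$. Thus $w_v^{(1)}=-\nu L+o(L)$.

**Step 4. The case $\nu>\nu_c$.** Choose $\tau>1$ and $x$ with $\Lambda(\tau)/(\tau-1)<x<\nu$. Then $I(x)>x>0$, so $x>d$. Choose $\eta$ small enough for Step 2 and so that $I_\eta(x)>x+2\eta$. By Steps 2 and 3, $f_1\in\mathcal F(\eta,x)$ with high probability.

Given the class, $W_\eta$ is independent of the counts on $S$. By (7), Markov's inequality and a union bound, with high probability
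$$\sum_nX_{nv}\mathbf 1\{W_\eta(X_n)\ge xL\}\le N\mu_ve^{-(x+\eta)L}\qquad\text{for all }v\in S.$$
This event does not depend on $t$. If $f_t\in\mathcal F(\eta,x)$, the left side bounds $n_v^{(t+1)}$, so (9) gives $w_v^{(t+1)}\le-xL$ for large $L$. With Step 2, this shows $f_{t+1}\in\mathcal F(\eta,x)$. Induction and (8) prove (b).

**Step 5. The case $\nu<\nu_c$.** For $0<x<\nu_c$ we have $I(x)<x$. Indeed, if $\tau>1$ then $\tau x-\Lambda(\tau)\le\tau x-(\tau-1)\nu_c<x$. If $0\le\tau\le1$ then $\tau x-\Lambda(\tau)\le\tau(x-d)<x$.

Set $x_1=\nu$ and $x_{t+1}=I(x_t)$. There is a first index $m$ with $x_m\le d$, since otherwise the sequence would decrease to a fixed point of $I$ in $[d,\nu]$. The numbers $x_1,\dots,x_m$ are positive.

We claim that for $t\le m$, in probability, the ordinary weights of $f_t$ converge uniformly to $\omega_i$ and $w_v^{(t)}/L\to-x_t$ uniformly on $S$. Steps 2 and 3 give this for $t=1$. Suppose it holds for some $t\le m$. For each small fixed $\eta>0$, with high probability, all $v\in S$ satisfy
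$$\sum_n\mathbf 1\big\{X_n(S)=X_{nv}=1,\ W_{-\eta}(X_n)>(x_t+\eta)L\big\}\le n_v^{(t+1)}\le\sum_nX_{nv}\mathbf 1\big\{W_\eta(X_n)\ge(x_t-\eta)L\big\}.$$
By (7), the left side is binomial with mean at least $\exp\{L(\nu-I_{-\eta}(x_t+\eta))-o(L)\}$. This is exponentially large for small $\eta$, because $I(x_t)<\nu$. The right side has mean at most $N\mu_ve^{-LI_\eta(x_t-\eta)}$.

Apply Chebyshev's inequality on the left, Markov's inequality on the right, and a union bound over the $O(L)$ words of $S$. Letting $\eta\to0$ after $L\to\infty$ gives
$$L^{-1}\log q_{2v}^{(t+1)}\to-I(x_t)\tag{10}$$
in probability, uniformly on $S$. If $t<m$, then $x_t>d$, so Step 2 applies to $f_t$. Together with (9) and (10), it proves the claim for $t+1$.

At $t=m$ we have $I(x_m)=0$. By (10) and Step 3, every entry of $q^{(m+1)}$ is at least $e^{-o(L)}$ with high probability. By Theorem 4.1, $\varepsilon(f_m)\ge1-\beta-o(1)$. Corollary 4.2, applied to the run starting at $f_m$, proves (a) with $t_0=m+1$.

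**Step 6. The limit $\delta\to0$.** Here $\omega_i=O(\delta)$ and $d=\Theta(\delta^2)$. Taylor expansion and the identity $\Lambda(-1)=0$ give
$$\Lambda(\tau)=d(\tau+\tau^2)+O(\delta^3)\qquad\text{uniformly for }|\tau|\le6.$$
The minimum of $(\tau+\tau^2)/(\tau-1)$ over $\tau>1$ is $3+2\sqrt2$, attained at $\tau=1+\sqrt2$. For $\tau\ge6$, convexity gives $\Lambda(\tau)/(\tau-1)\ge\Lambda(6)/6=(7+o(1))d$, which is larger. Hence $\nu_c/d\to3+2\sqrt2$. $\square$

## E Appendix to Section 5.3

*Proof of Theorem 5.4.* **Step 1. The references.** Let $V\to\infty$ through even integers and let $L=\mu V$, with $\mu$ in a compact interval chosen below. Pick $v_1\in\mathcal D_1$ and $v_2\in\mathcal D_2$, and call the other words ordinary. Put
$$\Gamma=X_{v_1}-X_{v_2},\qquad U_i=X(\mathcal D_i\setminus\{v_i\}),\qquad G=(1-\delta)U_1-(1+\delta)U_2.$$
Let $f_0=1$ exactly when $\Gamma-V^{-3}G\ge0$. The weight vector $w$ of this rule has entries of both signs. By the intermediate value theorem, some positive distribution $r_2$ has $\sum_vr_{2v}e^{w_v}=1$. So $f_0$ is the MNB rule for $r_1=r_2e^w$ and $r_2$.

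Outside the exponentially unlikely event $|X|\ge V^2$, we have $f_0=1$ exactly when $\Gamma>0$, or when $\Gamma=0$ and $G\le0$.

**Step 2. The initial accuracy.** Let $L'=L-2\mu$. Under $P_1$, $G$ has mean zero and variance $(1-\delta^2)L'$. Under $P_2$, it has mean $-2\delta L'$ and is negative except with exponentially small probability. Let $P_+,P_0,P_-$ be the probabilities under $P_1$ that $\Gamma$ is positive, zero and negative. Under $P_2$ the first and last are exchanged. By the central limit theorem,
$$\varepsilon(f_0)=P_1(f_0=1)-P_2(f_0=1)=P_+-P_--P_0/2+o(1).$$
The main term tends to $-1/2$ as $\mu\to0$ and to $1$ as $\mu\to\infty$. Fix $0<\mu'<\mu''$ at which it is negative and positive, respectively.

For fixed $V$, $\varepsilon(f_0)$ is continuous in $\mu$. So for any fixed $c_0>0$ and all large $V$, some $\mu\in[\mu',\mu'']$ gives $\varepsilon(f_0)=c_0/\sqrt L$. This is the stated initial error.

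The events $\Gamma\ge2$ and $\Gamma\le-2$ have probability bounded below in both classes. Hence $f_0$ is admissible, and by (1) every $q_{kv}(f_0)$ lies in $[c,1-c]$.

**Step 3. The first iteration.** By symmetry, $q_{1v}(f_0)$ takes a common value $Q_i$ on the ordinary words of $\mathcal D_i$. Write $U_1-U_2=\pm\delta L'+\xi$, with the plus sign for class 1, so that $\xi$ is centered in each class. Then
$$Q_1-Q_2=\frac2{L'}E\big[(U_1-U_2)\mathbf 1\{f_0=1\}\big]=\delta\,\varepsilon(f_0)+\frac1{L'}\sum_{j=1}^2E_j\big[\xi\mathbf 1\{f_0=1\}\big].$$
Given the class, $\Gamma$ is independent of $(\xi,G)$. So the term $j=2$ is $o(1)$, and the term $j=1$ is $P_0E_1[\xi\mathbf 1\{G\le0\}]+o(1)$.

Under $P_1$ we have $\xi=G+\delta(U_1+U_2-L')$, and the two summands are uncorrelated. The bivariate central limit theorem, with uniform integrability from the bounded second moments of $\xi/\sqrt L$, gives
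$$\sqrt L\,(Q_1-Q_2)=\delta c_0-P_0\sqrt{\frac{1-\delta^2}{2\pi}}+o(1).$$
Since $P_0\ge e^{-2\mu''}$, a sufficiently small $c_0$ makes $Q_2-Q_1$ positive and of order $L^{-1/2}$.

For $N=\infty$ we have $q_{1v}+q_{2v}=1$ and $Z_1+Z_2=1$. The weight of word $v$ in favor of label 1 is therefore $\operatorname{logit}q_{1v}-\operatorname{logit}Z_1$, where $Z_1=(Q_1+Q_2)/2+O(1/L)$. The ordinary weights are thus $-\kappa+O(1/L)$ on $\mathcal D_1$ and $\kappa+O(1/L)$ on $\mathcal D_2$, for a positive $\kappa$ of order $L^{-1/2}$. The weights of $v_1$ and $v_2$ are bounded.

The score of $f_1$ is consequently $-\kappa(U_1-U_2)$ plus a term bounded in probability. It tends to $-\infty$ under $P_1$ and to $+\infty$ under $P_2$. Hence $\mathrm{err}(f_1)\to1$.

**Step 4. Later iterations.** Exchange the two label names in $f_1,f_2,\dots$. The result is a run whose initial error tends to zero. By Theorem 4.1, its error tends to zero uniformly in $t$. Exchanging the names back proves the theorem. $\square$
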